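# Density and Geometry Recovery from Unweighted Nearest Neighbor Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the unweighted directed $k$-nearest neighbor graph of $n$ random points in $\mathbb R^d$ determines their density and their distances. Existing guarantees need $k\gg n^{2/(d+2)}$, and it has been asked whether $k$ of order $\log n$ is enough. We show that for $d\ge3$ a constant number of neighbors suffices. A polynomial-time algorithm recovers density and distances, with polynomially small error, on all but $o(n)$ vertices of the giant component. In the plane, recovery is possible if $k\to\infty$, however slowly, and impossible for every fixed $k$. The algorithm passes the asymmetry of the edges through a hierarchy of scales, arranged so that non-consecutive scales depend on disjoint regions of space.

## 1 Introduction

A nearest neighbor graph is often all that remains of a data set. Lists of similar products have this form, as do many inputs to spectral clustering and ordinal embedding. Von Luxburg and Alamgir [LA13] asked whether such a graph still determines the distribution of the data.

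**Problem 1.** Let $X_1,\dots,X_n$ be independent samples from an unknown density $p$ on an unknown bounded convex open set $\Omega\subset\mathbb R^d$, where $\nabla\log p$ is Lipschitz. Put $A_{ij}=1$ if $X_j$ is one of the $k$ nearest neighbors of $X_i$, and $A_{ij}=0$ otherwise. Given $A$ and $d$, estimate the values $p(X_i)$ and the distances $|X_i-X_j|$, each up to a common factor. How small can $k$ be?

Edges have length of order $\varepsilon=(k/n)^{1/d}$. Shortest paths reveal the metric $p^{1/d}|dx|$ [AL12], which does not distinguish a density from its image under a conformal map. Further information lies in the unreciprocated edges, which tend to point towards higher density. This bias has relative size $\varepsilon$, while the noise at a vertex has size $k^{-1/2}$. The bias dominates only for $k\gg n^{2/(d+2)}$.

For smaller $k$ one has to average over many vertices. This requires a common frame of directions, which must be estimated from the same graph, so its errors are correlated with the noise. For bounded $k$ these errors do not tend to zero, and the graph has holes and small components throughout the domain.

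### 1.1 Our Contribution

We determine when Problem 1 can be solved on the giant component, for all $d\ge2$ and $k_0(d)\le k=o(n)$. The condition is
$$n\varepsilon^2=k^{2/d}n^{1-2/d}\to\infty .$$
For $d\ge3$ it always holds, so $O(n)$ edges suffice (Theorem 4.1). For $d=2$ it says $k\to\infty$, and Theorem 4.2 shows that this is necessary. In particular, recovery does not require the graph to be connected.

Section 3 describes the algorithm and Section 4 states the results. Appendix A lists limitations, and Appendices B–E contain the proofs.

## 2 Related Work

Estimating the density gradient from local link counts is due to [LA13], where consistency is proved for $d=1$ and $k\gg n^{2/3}\log^{1/3}n$, with a sketch for higher dimensions. Terada and von Luxburg [TL14] build on this to embed the graph. Hashimoto, Sun and Jaakkola [HSJ15] recover density and distances from the stationary law of the random walk when $k\gg n^{2/(d+2)}\log^{d/(d+2)}n$, under an equicontinuity hypothesis. They point to the gap between this degree and the connectivity scale $\log n$ [BBSW05]. Bonis [B22] gives Wasserstein bounds for the stationary law, also at polynomial degree. Arias-Castro [A17] reaches $k\gg\sqrt{n\log n}$ when all local distance comparisons are observed too.

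Several of our tools are borrowed. We read inner products off squared distances by the classical identity behind the dual basis expansions of [TL19, GTK24]. Our shape theorem combines Talagrand's inequality [T95], a truncation in the manner of Garet and Marchand [GM10], and an isotropy argument of Howard and Newman [HN01]. Multiscale alignment of frames appears in group synchronization [AMMSS18], with independent noise. Our lower bound is a Mermin–Wagner type argument. Modifying a transformation so that it is rigid on small clusters is an idea used by Richthammer [R07].

## 3 Multiscale Transport for Nearest Neighbor Graphs

Paths and components refer to the undirected graph underlying $A$. We write $N(u)$ for the set of out-neighbors of $u$. The *radius* of $u$ is the distance to its $k$-th neighbor, and its *neighbor ball* is the closed ball of that radius around $u$. The unit ball has volume $\omega_d$.

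**Definition 3.1 (Graph metric).** For $t\in[0,2]$, let $\omega_d\Lambda(t)$ be the volume common to two unit balls whose centers are at distance $t$. Give each edge the weight
$$W(u,v)=\max\{\tfrac14,\ \Lambda^{-1}(|N(u)\cap N(v)|/k)\}\in[\tfrac14,2],$$
and let $D$ be the resulting shortest path metric.

Fix Lipschitz cutoffs $\varphi,\chi$ with values in $[0,1]$. Let $\varphi=1$ on $[\frac34,\frac32]$ and $\varphi=0$ outside $[\frac12,2]$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. The constants $M,c_*,Q$ below depend only on $d$ and are chosen in Appendix C.1. Put $R_l=Q^l$, $c_l=(R_lR_{l-1})^{-d}$ and $\hat w=w/|w|$.

**Definition 3.2 (Transport kernel).** For $w,w',y\in\mathbb R^d$ let
$$\Psi(w,w',y)=c_*\langle w,w'\rangle\,\varphi(|w|)\,\varphi(|w'|)\,\varphi\Big(\frac{|y|}M\Big)\,\chi(|\langle\hat w',y\rangle|)\Big(1-\chi\Big(\frac{|\langle\hat w,y\rangle|}{400}\Big)\Big).$$
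For four points $a,b,u,v$, take
$$w=\frac{v-u}{R_{l-1}},\qquad w'=\frac{b-a}{R_l},\qquad y=\frac{a+b-u-v}{2R_l}. \tag{1}$$
Then $\Psi$ is a function of the six distances, because
$$\Big\langle\sum_i\alpha_ix_i,\sum_j\beta_jx_j\Big\rangle=-\frac12\sum_{i,j}\alpha_i\beta_j|x_i-x_j|^2\quad\text{if }\sum_i\alpha_i=\sum_j\beta_j=0 .$$
Let $\Psi_l(a,b;u,v)$ be this function evaluated at the six $D$-distances. It is zero if one of them is infinite or if the resulting value of $|y|^2$ is negative.

Put $\theta=\varepsilon+(n\varepsilon^2)^{-1}$. Let $L$ be the largest integer with $\rho:=\varepsilon R_L\le\theta^{1/(2d)}$. Let $\tau=\theta^{c}$ for a sufficiently small $c=c(d)>0$, and let $\tau_1=\tau^{5d}$.

**Algorithm 1.** *Input:* $A$, and two calibration constants $\kappa,\gamma$ that depend only on $(n,k,d)$.

1. **Initialize.** Set $S_0(u,v)=a_0(A_{vu}-A_{uv})$, where $a_0=\int_0^\infty\varphi(t)^2t^{d+1}dt$.
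2. **Transport.** For $l=1,\dots,L$, let $S_l(a,b)$ be the following sum, clipped to $[-R_l,R_l]$:
$$\kappa^{-2}c_l\sum_{u,v}\Psi_l(a,b;u,v)\,S_{l-1}(u,v).$$
3. **Estimate the density.** Let $\mathcal P=\{(a,b):\frac34\le D(a,b)/R_L\le\frac32\}$, write $\operatorname{avg}$ for the average over $\mathcal P$, and put $I_{ab}=R_LS_L(a,b)/\gamma$. Find $\hat h$ minimizing $\operatorname{avg}|I_{ab}-(\hat h_b-\hat h_a)|$ subject to $|\hat h_b-\hat h_a|\le\rho/\tau_1$ on $\mathcal P$. Shift $\hat h$ to have median zero, and output $\hat p_i=e^{-d\hat h_i}$.
4. **Estimate the distances.** With $\ell_{ab}=\varepsilon e^{\hat h_a}D(a,b)$, output
$$\hat d_{ij}=\sup_q\Big\{q_i-q_j-\frac{\tau^{-4d}}{\rho}\operatorname{avg}\,(|q_a-q_b|-\ell_{ab})_+\ :\ |q_a-q_b|\le\frac\rho\tau\text{ on }\mathcal P\Big\}.$$

### 3.1 Computational Considerations

Step 2 takes $O(n^4\log n)$ arithmetic operations and evaluations of fixed functions. Steps 3 and 4 are linear programs.

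Both calibration constants can be found by simulation in polynomial time. For $\kappa$, simulate a homogeneous Poisson process of intensity $k/\omega_d$ and take the median of $\#\{v:D(u,v)\le n\}/(\omega_dn^d)$ over vertices $u\in B(0,n)$. By Proposition 4.3 the relative error is $O(n^{-c})$ with high probability. That proposition, and hence the whole analysis, remains valid for the approximation after decreasing its exponent.

For $\gamma$, run Steps 1–2 on a simulated sample for which $h=-\frac1d\log p$ is linear and nonconstant. Take the median of $R_LS_L(a,b)/(h(X_b)-h(X_a))$ over $\mathcal P$. By Proposition 4.4 the error is $O(\theta^c)$, which again affects only an exponent.

## 4 Theoretical Analysis

Throughout, $n$ is large. Constants $C,c>0$ may change from line to line. Exponents and $k_0$ depend only on $d$, while other constants may depend on $p$ and $\Omega$.

### 4.1 The Recovery Threshold

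**Theorem 4.1 (Recovery at bounded degree).** For every $d\ge2$ there is $k_0$ with the following property. Suppose $k_0\le k=o(n)$, and suppose $k\to\infty$ if $d=2$. Then, with probability tending to one:

**(a)** The largest component $\mathcal C$ has at least $(1-Ce^{-ck}-o(1))n\ge0.9n$ vertices.

**(b)** There is $\beta\in[1/C,C]$ such that for all $i,j\in\mathcal C$ at distance at least $\tau$ from $\partial\Omega$,
$$\Big|\log\frac{\hat p_i}{\hat p_j}-\log\frac{p(X_i)}{p(X_j)}\Big|+\big|\hat d_{ij}-\beta|X_i-X_j|\big|\le C\tau .$$

Here $\tau\to0$, and only $O(\tau n)$ vertices of $\mathcal C$ are excluded. For fixed $k$ and $d\ge3$ we have $\tau\le n^{-c}$. For $k\to\infty$ the theorem covers all but $o(n)$ of the sample.

**Theorem 4.2 (Bounded degree fails in the plane).** Let $d=2$ and fix any $k\ge1$. There are two smooth positive densities on the closed unit disc for which no estimator achieves the following under both: with probability tending to one, the log density ratios are correct to $o(1)$ on some set of $2n/3$ vertices. The same holds for distances, up to a factor $\beta\in[1/C,C]$.

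If $k$ does not tend to infinity, it is constant along a subsequence. So the hypothesis of Theorem 4.1 in the plane cannot be weakened.

### 4.2 Geometry of the Graph and Accuracy of the Transport

The proof of Theorem 4.1 rests on two propositions. For the first, divide lengths by $\varepsilon$ and replace the sample by a Poisson process $\mathcal X$ of intensity $\lambda(x)=kp(\varepsilon x)$. The nominal radius is $\bar r=(k/(\omega_d\lambda))^{1/d}$. This relation is preserved under a change of the unit of length.

**Proposition 4.3 (Shape theorem).** For $k\ge k_0$ there are numbers $\mu=1+O(k^{-c})$ and $\alpha=1-O(e^{-ck})$, depending only on $k$ and $d$, and an exponent $\mathfrak c=\mathfrak c(d)>0$, with the following property. Put
$$r=\bar r/\mu,\qquad \kappa=\alpha k/(\omega_d\mu^d).$$
Let $1\le R\le CR_L$ and $\delta=(kR)^{-\mathfrak c}$. Let $x$ be at distance at least $C'R_L$ from the boundary, with $C'$ large, and use units in which $0.9\le r(x)\le1.1$. With probability at least $1-C\exp(-(kR)^{\mathfrak c})$ there is a component $\mathcal C$ such that:

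**(a)** Radii in $B(x,R)$ are at most $2+C\delta R$. Every other component meeting $B(x,R)$ has Euclidean diameter and $D$-diameter at most $C\delta R$, and there is none if $R\le k$.

**(b)** For distinct $u,v\in\mathcal C\cap B(x,R)$,
$$D(u,v)=\max\{\tfrac14,|u-v|/r(x)\}+O((\delta+\varepsilon R)R).$$

**(c)** For every ball $B'\subset B(x,R)$, $\ \#(\mathcal C\cap B')=\kappa\int_{B'}r^{-d}+O(\delta kR^d)$.

For a homogeneous process on $\mathbb R^d$ this holds for all $R\ge1$, without the term $\varepsilon R$.

**Proposition 4.4 (Accuracy of the transport).** Under the hypotheses of Theorem 4.1, put $h_a=-\frac1d\log p(X_a)$. There is $\gamma=\gamma(n,k,d)\in[\frac12,2]$ such that, with probability tending to one,
$$\operatorname{avg}\min\{1,\ |I_{ab}-(h_b-h_a)|/\rho\}\le\theta^{c}.$$

The idea behind Proposition 4.4 is as follows. An antisymmetric statistic has mean zero in a homogeneous process, so its bias is proportional to $\varepsilon$. The cutoffs in $\Psi$ make non-consecutive levels independent. The noise in $S_0$ can therefore be correlated with the error at level $l$ only through errors at all intermediate levels, and the corrections form a convergent series.

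## 5 Conclusion

In dimension three and higher, a bounded number of neighbors per point determines the density and the geometry of the giant component. The plane is critical: any unbounded degree suffices, and no bounded degree does. It remains open whether recovery for $d\ge3$ is possible as soon as the graph percolates.

## References

[A17] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[AL12] M. Alamgir, U. von Luxburg. Shortest path distance in random k-nearest neighbor graphs. *ICML*, 2012.

[AMMSS18] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.

[B22] T. Bonis. Stein's method for steady-state diffusion approximation in Wasserstein distance. arXiv:2202.03928.

[BBSW05] P. Balister, B. Bollobás, A. Sarkar, M. Walters. Connectivity of random k-nearest-neighbour graphs. *Adv. Appl. Probab.*, 2005.

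[GM10] O. Garet, R. Marchand. Moderate deviations for the chemical distance in Bernoulli percolation. *ALEA*, 2010.

[GTK24] I. Ghosh, A. Tasissa, C. Kümmerle. Sample-efficient geometry reconstruction from Euclidean distances using non-convex optimization. arXiv:2410.16982.

[HN01] C. D. Howard, C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. *Ann. Probab.*, 2001.

[HSJ15] T. Hashimoto, Y. Sun, T. Jaakkola. Metric recovery from directed unweighted graphs. *AISTATS*, 2015.

[K86] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Math.* 1180, 1986.

[LA13] U. von Luxburg, M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NIPS*, 2013.

[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[R07] T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.*, 2007.

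[T95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[TL14] Y. Terada, U. von Luxburg. Local ordinal embedding. *ICML*, 2014.

[TL19] A. Tasissa, R. Lai. Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. *IEEE Trans. Inf. Theory*, 2019.

# Supplementary Material

## A Limitations

We do not optimize $k_0$ or the exponent in the error, and the algorithm is not designed for practical use. It needs the directions of the edges. The guarantee excludes a thin boundary layer and the small components. We do not treat $d=1$.

## B Proof of Proposition 4.3

Let $\nu=\nu(d)$ be a large constant, chosen in B.3.

### B.1 Scales without defects

Let $R\le k^\nu$, and partition space into cubes of side $k^{-1/(2d)}$. By Chernoff's bound, with probability at least $1-Ce^{-ck^{1/4}}$ every cube in $B(x,20R)$ contains $1\pm k^{-1/8}$ times its expected number of points.

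Put $\delta'=k^{-c}+\varepsilon R$, and approximate balls and lenses by unions of cubes. In $B(x,10R)$ all radii are then $\bar r(x)(1+O(\delta'))$. Since $\Lambda'$ is bounded away from zero on $[0,\frac32]$, all edges there satisfy
$$W(u,v)=\max\{\tfrac14,|u-v|/\bar r(x)\}+O(\delta').$$
Thus an edge costs at least $(1-C\delta')/\bar r(x)$ times its length, which gives the lower bound in (b).

For the upper bound, use one edge if $|u-v|\le0.9\bar r(x)$. Otherwise divide the segment into equal pieces of length between $0.45\bar r(x)$ and $0.9\bar r(x)$, and move each division point to a vertex in its cube. This proves (a)–(c) with $\mu=\alpha=1$, and hence for any $\mu,\alpha=1+O(k^{-c})$.

### B.2 Defects in a homogeneous process

In B.2 and B.3 the process is homogeneous on $\mathbb R^d$, with $\bar r=1$. Fix a grid of small constant side. A cube is *good* if every cube within distance 10 contains $1\pm c$ times its expected number of points. Counting points gives two facts.

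- Vertices within distance 5 of a good cube have radius at least $\frac12$. Hence any two vertices within distance 3 of it are joined by $O(1)$ edges.
- A neighbor ball meeting a good cube has radius at most 2. Otherwise it would contain a ball of radius 2 that meets the cube and holds more than $k+1$ points.

Every edge lies in a neighbor ball. So an edge that crosses a good cube is joined to the vertices of that cube by $O(1)$ edges.

A *cluster* is a maximal set of bad cubes that is connected when diagonal contacts are allowed. Its *hull* consists of the cubes that cannot be joined to infinity by a face-to-face path avoiding it. Cubes are bad with probability at most $Ce^{-ck}$, with finite range of dependence. By counting lattice animals, for large $k$ a given cube lies in a cluster of size $j$ with probability at most $e^{-ckj}\le e^{-2j}$, and all clusters are finite. Call a cube *outer* if it lies in no hull.

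By [K86, Lemma 2.23], the cubes that touch a finite cluster and lie outside its hull form a connected set. If the hull is maximal, these cubes are outer: if one lay in another hull, the whole cluster would too. Any lattice path between outer cubes can therefore be rerouted through outer cubes. Hence all their vertices belong to one component $\mathcal C$. Let $\alpha$ be the fraction of the intensity that it carries. The cluster bound gives $\alpha=1-O(e^{-ck})$.

For $k\le t\le R$, let $\mathcal N(t,R)$ be the event that every cluster whose hull meets $B(0,CR)$ has at most $t$ cubes, and that every unit cube in this ball contains at most $Ct$ points. It fails with probability at most $CR^de^{-t}$.

On this event, radii in $B(0,R)$ are at most $Ct$, and any path starting there crosses an outer cube before traveling distance $Ct$. A ball of radius $Ct$ contains at most $Ct^{d+1}$ vertices. Consequently, components other than $\mathcal C$ have diameter at most $Ct$ and $D$-diameter at most $Ct^{d+1}$. Rerouting also gives
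$$D(u,v)\le Ct^{d+1}(1+|u-v|)\qquad(u,v\in\mathcal C\cap B(0,R)). \tag{2}$$

### B.3 Concentration

Put $K=t^{d+3}$. Define a metric $D_t$ on $\mathbb R^d$ by allowing two kinds of moves. One may follow an edge whose endpoints have radii at most $K$, at cost $W$. One may also jump between arbitrary points $x,y$, at cost $K(1+|x-y|)$.

**Comparison with $D$.** On $\mathcal N(t,CK^2R)$ we have $D_t=D$ on $\mathcal C\cap B(0,R)$. Indeed, optimal paths for both metrics stay in $B(0,CK^2R)$. All edges there are allowed, so $D_t\le D$. Conversely, consider a part of a $D_t$-path between successive visits to $\mathcal C$ that contains jumps, of lengths $j_1,\dots,j_m$. Its displacement is at most $\sum_i(j_i+Ct)$. By (2) it can be replaced by a graph path of no greater cost.

**Fluctuations.** We use the following form of Talagrand's inequality [T95]. Let $G$ be a function of independent coordinates. Suppose that for every $\omega$ there is a set $J$ of at most $N$ coordinates with
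$$G(\omega')\le G(\omega)+b\,\#\{i\in J:\omega_i\ne\omega_i'\}\quad\text{for all }\omega'.$$
Then $\mathbb P(|G-\operatorname{med}G|\ge sb\sqrt N)\le4e^{-s^2/4}$.

Take $G=D_t(x,y)$ with $|x-y|\le2R$, and take the configurations in unit cubes as coordinates. An optimal path has $O(KR)$ moves, and each of its edges depends on $O(K^d)$ cubes. Each cube affects $O(K^2)$ of its edges, since otherwise a jump would shorten the path. An affected edge can be replaced by a jump of cost $O(K^2)$. Therefore $b\sqrt N\le K^C\sqrt R$.

**The mean.** By isotropy, $m(R)=\mathbb ED_t(0,x)$ depends only on $R=|x|$. It is subadditive, so $\mu_t=\lim m(R)/R$ exists and $m(R)\ge\mu_tR$.

A path between two points at distance $2R$ leaves the $R$-ball about the first before it last enters the $R$-ball about the second. Cutting it at these two places costs $O(K^2)$. The concentration bound and a union bound over unit nets of the two spheres give
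$$m(2R)\ge2m(R)-K^C\sqrt{R\log R}\qquad(R\ge2).$$
Summing over dyadic scales yields $m(R)\le\mu_tR+K^C\sqrt{R\log R}$. So for large $\nu$ and $R\ge t^\nu$, with probability at least $1-Ce^{-cR^{1/4}}$,
$$|D_t(x,y)-\mu_t|x-y||\le R^{3/4}\qquad(x,y\in B(0,R)). \tag{3}$$

For $t\le t'\le2t$ and $R=(2t)^\nu$, with positive probability (3) holds for both $t$ and $t'$, and $D_t=D=D_{t'}$ on $\mathcal C\cap B(0,R)$. Hence $|\mu_t-\mu_{t'}|\le Ct^{-\nu/4}$, and $\mu_t$ converges to a limit $\mu$ at this rate. Taking $t=R^{1/\nu}$ proves (a) and (b) for $R\ge k^\nu$. Comparison with B.1 at $R=k^\nu$ gives $\mu=1+O(k^{-c})$.

**Counts.** On $\mathcal N(t,R)$, a vertex lies in $\mathcal C$ exactly when it is joined to distance $Ct$ through vertices of radius at most $Ct$. This property is determined within distance $O(t)$. The numbers of such vertices in unit cubes, truncated at $Ct$, have mean $\alpha k/\omega_d+O(e^{-ct})$ and split into $O(t^d)$ independent families. By Hoeffding's inequality, with probability $1-Ce^{-R^c}$ their sums over all grid cubes of side $\lfloor\sqrt R\rfloor$ in $B(0,2R)$ have relative error $O(R^{-1/4})$. Approximating balls by these cubes proves (c).

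### B.4 Variable intensity

First let $k^\nu<R\le\varepsilon^{-1/(d+3)}$. Consider the process with intensity $\lambda$ in $B(x,R^2)$ and $\lambda(x)$ outside. Its likelihood ratio against the homogeneous process has second moment
$$\exp\int_{B(x,R^2)}\frac{(\lambda-\lambda(x))^2}{\lambda(x)}\le\exp(CkR^{2d+4}\varepsilon^2)\le2 .$$
By Cauchy–Schwarz, the events of B.2 and B.3 still fail with probability at most $Ce^{-R^c}$. On these events all relevant neighbor balls and geodesics lie inside $B(x,R^2)$. The conclusions therefore hold for $\mathcal X$.

For the remaining $R$, put $R'=R^{1/(d+3)}$. Apply the cases already proved at scale $R'$, on an $R'/10$-net of $B(x,10R)$. By (a) and (c), neighboring net points select the same component. Part (a) follows, and averaging (c) over small balls gives (c).

For the upper bound in (b), divide the segment into pieces of length about $R'/4$, and use (c) to find vertices of $\mathcal C$ near the division points. For the lower bound, cut a path whenever it has moved distance $R'/4$. In both cases the relative error is $O((kR')^{-c}+R'/R+\varepsilon R)$. Decreasing $\mathfrak c$ completes the proof. ∎

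## C Proof of Proposition 4.4

Until C.6 we work with $\mathcal X$. Fix $x_0$ at distance at least $CR_L$ from the boundary, and choose units with $r(x_0)=1$. Everything takes place within distance $O(R_L)$ of $x_0$, where
$$r=1+O(\rho),\qquad\nabla r=g+O(\varepsilon\rho),\qquad g:=\nabla r(x_0),\qquad|g|\le C\varepsilon .$$
Put
$$\sigma=k^{-1/2}+\varepsilon,\qquad\delta_l=C\big((kR_l)^{-c}+\varepsilon R_l\big),\qquad\delta_*=C(k^{-c}+\rho),$$
with constants such that $\sigma+\sum_{l\le L}\delta_l\le\delta_*/2$. In these units $p$ enters only through terms that vanish as $n\to\infty$. In particular, every constant that must be small against $1/\delta_*$ depends only on $d$, and so does the resulting $k_0$.

### C.1 The kernel

Let $\mathcal T$ be the operator on bounded functions with kernel $\mathcal T(w',w)=\int\Psi(w,w',y)\,dy$. Put $f_g(w)=\varphi(|w|)\langle g,w\rangle$, and let $\Pi$ be the orthogonal projection onto $\{f_g:g\in\mathbb R^d\}$.

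By rotation invariance, $\mathcal T(w',w)$ is a constant times $\Pi(w',w)\,m(\langle\hat w,\hat w'\rangle)$. Here $m\in[0,1]$ is the fraction of the $y$-integral retained by the last cutoff in $\Psi$. For $|y|\ge M/2$, that cutoff differs from 1 on only a fraction $O(1/M)$ of the directions $\hat w$. So the operator with kernel $\Pi m$ is within $O(1/M)$ of $\Pi$. It is symmetric, and it multiplies every $f_g$ by the same scalar.

Choose $c_*$ so that $\mathcal Tf_g=f_g$, and choose $M\ge1000$ so large that $\|\mathcal T-\Pi\|_{\infty\to\infty}\le\frac12$. Then
$$\mathcal T^j=\Pi+(\mathcal T-\Pi)^j\quad\text{is bounded uniformly in }j\ge1. \tag{4}$$
In polar coordinates, $\mathcal Tf_g=f_g$ becomes
$$a_0\int_{S^{d-1}}\mathcal T(w',\hat w)\langle g,\hat w\rangle\,d\hat w=f_g(w'). \tag{5}$$
Let $m_0\ge1$ bound both $\int|\Psi|\,dy\,dw$ and $\int|\Psi|\,dy\,dw'$, and fix $Q\ge10M+4m_0$.

### C.2 Separation and ideal transport

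A *state* of level $l\ge1$ is $s=(x,\xi,x',\xi')\in(\mathbb R^d\times(0,1])^2$ with $|x'-x|\le3R_l$. It has center $z=(x+x')/2$ and difference $e=x'-x$. Its *reversal* exchanges $(x,\xi)$ with $(x',\xi')$. The variables $\xi,\xi'$ will select vertices near $x,x'$.

For states $s'$ and $s$ of levels $l$ and $l-1$, define $w,w',y$ from their four points by (1). The pair is *admissible* if
$$\tfrac13\le|w|,|w'|\le3,\qquad\tfrac M3\le|y|\le3M,\qquad|\langle\hat w',y\rangle|\le2,\qquad|\langle\hat w,y\rangle|\ge100 .$$
This region contains the support of $\Psi$ with room to spare. For fixed $s'$, the admissible $s$ have measure at most $C/c_l$. We consider only states of level $L$ centered in $B(x_0,CR_L)$, and states reached from them by admissible chains. Define
$$V(s')=B(z',10MR_l),\qquad U(s',s)=\operatorname{conv}\big(B(z',3R_l)\cup B(z,3R_{l-1})\big).$$

**Lemma C.1.** Along an admissible chain, $U(s_l,s_{l-1})\cup V(s_{l-1})\subset V(s_l)$. Moreover, $U(s_l,s_{l-1})\cap V(s_j)=\emptyset$ for $j\le l-2$.

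*Proof.* The inclusion is immediate, so it suffices to treat $j=l-2$. Let $y_i=(z_i-z_{i-1})/R_i$. Translate $z_{l-1}$ to the origin and divide by $R_{l-1}$. A point of $U$ is then within $3t+3$ of $ty_l$ for some $t\ge0$, and a point of $V(s_{l-2})$ is within 1 of $-y_{l-1}$. A common point would give
$$|ty_l+y_{l-1}|\le3t+4 .$$
Comparing norms gives $M/3\le(3M+3)t+4$, so $t\ge\frac1{10}$. Taking the inner product with the direction of $s_{l-1}$ gives $100t-2\le3t+4$, so $t\le\frac6{97}$. This is a contradiction. ∎

Kernels act on functions of states by integration. The *ideal kernel* and the *target* are
$$K_l(s',s)=\frac{c_l}{r(z)^{2d}}\,\Psi\Big(\frac e{R_{l-1}r(z)},\frac{e'}{R_lr(z')},\frac{z'-z}{R_lr(z)}\Big),\qquad f_l(s')=f_g\Big(\frac{e'}{R_lr(z')}\Big).$$
Neither depends on the $\xi$ variables, and $K_l$ is supported on admissible pairs. Write $K_l^{r_0}$ for this kernel with $r$ replaced by a constant $r_0$. Let $\Phi_{l,j}=K_l\cdots K_{j+1}$.

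**Lemma C.2.** For $j<l$, the kernel $\Phi_{l,j}$ is bounded by $C(R_lR_j)^{-d}$ and vanishes when the centers are more than $CR_l$ apart. Moreover, $\Phi_{l,j}f_j=f_l+O(\varepsilon\rho)$.

*Proof.* The support claim is clear. Fix the upper state, and let $\psi_j(z,w)$ be the density of $\Phi_{l,j}$ in the coordinates $z$ and $w=e/(R_jr(z))$. Then $|\psi_{l-1}|\le CR_l^{-d}$, and its Lipschitz constant in $z$ is at most $CR_l^{-d-1}$. A change of variables gives
$$\psi_{j-1}(z,w)=\int\psi_j(z+R_jr(z)y,\,w')\,\Psi(w,w',y)\,dy\,dw'.$$
So the Lipschitz constant grows by a factor of at most $2m_0$ per step, and
$$\|\psi_{j-1}-\mathcal T\psi_j\|_\infty\le CR_j\operatorname{Lip}(\psi_j)\le CR_l^{-d}(2m_0/Q)^{l-j}.$$
These errors are summable, and (4) gives $|\psi_j|\le CR_l^{-d}$. In particular, the operators $\Phi_{l,j}$ are uniformly bounded in supremum norm.

Replacing $r(z)$ by $r(z')$ in $K_if_{i-1}$ shows that $K_if_{i-1}=f_i+O(\varepsilon^2R_i)$. Summing over $i$ proves the last claim. ∎

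### C.3 A local form of the recursion

For a set $U$, let $G_U$ be the subgraph on the vertices whose neighbor balls lie in $U$, with the inherited weights and directions. It is a function of $\mathcal X\cap U$.

Call $u$ *$l$-active* if it is joined in $G_{B(u,R_l/4)}$ to a vertex at distance at least $R_l/8$. Put $\varrho_l=(kR_l)^{-\mathfrak c/(2d)}R_l$. Let $N_l(x)$ be the number of $l$-active vertices in $B(x,\varrho_l)$, and let $v_l(x,\xi)$ be the $\lceil\xi N_l(x)\rceil$-th closest of them to $x$. With $n_l(x)=N_l(x)/(\omega_d\varrho_l^d)$, every function $G$ satisfies
$$\sum_{u\ l\text{-active}}G(u)=\int G(v_l(x,\xi))\,n_l(x)\,dx\,d\xi. \tag{6}$$
A state $s$ thus selects a pair of vertices $v(s)$.

Let $F_l(s)$ be $S_l(v(s))$ computed in $G_{V(s)}$. For admissible $(s',s)$ and $l\ge2$, form
$$c_l\kappa^{-2}\,n_{l-1}(x)\,n_{l-1}(x')\,\Psi_l(v(s');v(s)), \tag{7}$$
where $x,x'$ are the points of $s$ and distances are computed in $G_{U(s',s)}$. Undefined quantities are set to zero. Let $\tilde K_l(s',s)$ be (7) clipped to the interval $K_l^1(s',s)\pm\delta_*c_l$, and let $\tilde K_l=0$ on inadmissible pairs. Put
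$$\Delta_l=\tilde K_l-K_l,\qquad E_l=F_l-\tilde K_lF_{l-1}.$$

By construction, $\tilde K_l(s',s)$ depends only on $\mathcal X\cap U(s',s)$. The values $F_l(s')$ and $E_l(s')$ depend only on $\mathcal X\cap V(s')$. All three are *odd*: they change sign when $s'$ is reversed. They are also *invariant*: they do not change when one isometry is applied to the states and to $\mathcal X$.

**Lemma C.3.** For $l\ge2$,
$$|\Delta_l|\le2\delta_*c_l,\qquad\|\Delta_l(s',s)\|_{L^2}\le\delta_lc_l,\qquad\|E_l(s')\|_{L^2}\le\sigma\delta_*^l .$$
The last bound also holds for a homogeneous process with $r\equiv r_0=1+O(\rho)$.

*Proof.* The first bound follows from the clipping. Now apply Proposition 4.3 at $z'$ with $R=20MR_l$. Its errors are much smaller than $R_{l-1}$, and on its event the following hold.

(i) Active vertices of levels $l-1$ and $l$ are exactly the vertices of $\mathcal C$, and $n_{l-1}=\kappa r^{-d}(1+O(\delta_l))$.

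(ii) By part (b), a vertex $o$ on a geodesic between two selected vertices $u,v$ satisfies $|u-o|+|o-v|\le|u-v|+O(\delta_lR_l)$. So $o$ is within $O(\sqrt{\delta_l}R_l)$ of the segment, and its neighbor ball lies in $U(s',s)$. Thus (7) uses the true $D$-distances.

(iii) Since $\Psi$ is a Lipschitz function of the inner products, (7) is within $\delta_lc_l/2$ of $K_l$, for a suitable constant in $\delta_l$. The clipping in $\tilde K_l$ is therefore inactive. For the same reason, $\Psi_l(v(s');v(s))=0$ for inadmissible $s$.

(iv) A nonzero value of $\Psi_j$ requires all six distances to be at most $3MR_j$. By induction, $S_j(a,b)$ is determined by the $D$-ball of radius $5MR_j$ about $a$. For $j\in\{l-1,l\}$, parts (a) and (b) place this ball in the relevant graph $G_V$. So $F_l$ and $F_{l-1}$ agree with $S_l$ and $S_{l-1}$ at the selected pairs.

(v) We have $|\tilde K_lF_{l-1}|\le(m_0+1)R_{l-1}\le R_l$, so the clipping in Step 2 is inactive.

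Together with (6), these facts give $E_l(s')=0$. The event fails with probability at most $C\exp(-(kR_l)^{\mathfrak c})$, and always $|E_l|\le CR_l$. Both $L^2$ bounds follow for large $k_0$. ∎

Write $\bar{\mathbb E}$ for expectation followed by averaging over $\xi,\xi'$.

**Lemma C.4.** Let $Y(s)$ be an odd, invariant function of $\mathcal X\cap V(s)$, where $s$ has level $l$. Suppose its $L^2$ norm is at most $b\sigma$ under both the intensity $\lambda$ and the constant intensity $\lambda(z)$. Then
$$|\bar{\mathbb E}Y(s)|\le CbR_l^{d/2+1}\varepsilon .$$

*Proof.* Under constant intensity, the reflection exchanging $x$ and $x'$ preserves the law of $\mathcal X$. Oddness then gives $\bar{\mathbb E}Y=0$. The squared Hellinger distance between the two Poisson laws on $V(s)$ is at most
$$\int_{V(s)}\big(\sqrt\lambda-\sqrt{\lambda(z)}\big)^2\le CkR_l^{d+2}\varepsilon^2,$$
and it is also at most 2. By Cauchy–Schwarz the two means differ by at most $Cb\sigma R_l^{d/2+1}\min\{1,\sqrt k\,\varepsilon\}$. Finally, $\sigma\min\{1,\sqrt k\,\varepsilon\}\le2\varepsilon$. ∎

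**Lemma C.5.** We have $\|F_1(s)\|_{L^2}\le C\sigma$, also for the homogeneous processes above, and $\bar{\mathbb E}F_1=f_1+O(\delta_*\varepsilon)$.

*Proof.* Define
$$F^\circ(s)=\kappa^{-2}c_1\sum_{u\ne v}\Psi\Big(v-u,\frac e{R_1},\frac{z-(u+v)/2}{R_1}\Big)S_0(u,v).$$
It is odd, invariant and determined by $\mathcal X\cap V(s)$.

Let $J$ be the number of pairs in $V(s)$ with $A_{uv}\ne A_{vu}$. Let $N_u$ be the number of other points within distance $\bar r(z)$ of $u$. Since $\sum_v|A_{uv}-\mathbf 1\{|u-v|\le\bar r(z)\}|\le|N_u-k|$, we have $J\le2\sum_{u\in V(s)}|N_u-k|$. Hölder's inequality and the Mecke formula give $\|J\|_{L^4}\le Ck^2\sigma$. Hence $\|F^\circ\|_{L^4}\le C\sigma$.

On the event of Proposition 4.3 with $R=20MR_1\le k$, all nearby vertices lie in $\mathcal C$. There the unclipped sum defining $F_1$ differs from $F^\circ$ by at most $C\delta_*J/k^2$, and clipping changes it by at most $C(J/k^2)^2$. The event fails with probability at most $Ce^{-k^c}$. Thus $\|F_1-F^\circ\|_{L^2}\le C\delta_*\sigma$. This proves the norm bound, and Lemma C.4 gives $\bar{\mathbb E}(F_1-F^\circ)=O(\delta_*\varepsilon)$.

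It remains to compute $\mathbb EF^\circ$, again by the Mecke formula. Insert the points $u=o-t\hat w/2$ and $v=o+t\hat w/2$. Then $A_{uv}=1$ has probability $\mathbb P(\Gamma>\int_{B(u,t)}\lambda)$, where $\Gamma$ is a Gamma$(k)$ variable. For $t\le2$,
$$\int_{B(u,t)}\lambda=k\,(t/\bar r(u))^d\,(1+O(\varepsilon^2)).$$
Put $T=\bar r(o)(\Gamma/k)^{1/d}$. Solving for $t$, the probabilities of $A_{vu}=1$ and $A_{uv}=1$ are $\mathbb P(t<T_+)$ and $\mathbb P(t<T_-)$, where, in the relevant range of $T$,
$$T_\pm=T\pm\tfrac12T^2\langle\nabla\log r(o),\hat w\rangle+O(\varepsilon^2).$$
We have $\mathbb E|T-1|\le C\delta_*$. So for Lipschitz $G$ supported in $[\frac12,2]$,
$$\int G(t)\,\mathbb E(A_{vu}-A_{uv})\,dt=G(1)\langle g,\hat w\rangle+O(\delta_*\varepsilon).$$
Now use $\lambda/\kappa=1+O(\delta_*)$, integrate over $o$ and $\hat w$, and apply (5). ∎

### C.4 Mean and variance

Put $H_l=K_lF_{l-1}$ and $Z_l=F_l-H_l$ for $l\ge2$, and put $Z_1=E_1=F_1$. Iterating the definitions gives
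$$H_l=\sum_{j<l}\Phi_{l,j}Z_j, \tag{8}$$
$$Z_l=\sum_{j=2}^{l-1}\Delta_l\cdots\Delta_{j+1}H_j+Y_l,\qquad Y_l=\sum_{j=1}^l\Delta_l\cdots\Delta_{j+1}E_j. \tag{9}$$
Write $\|\cdot\|$ for the supremum over states of the $L^2$ norm. Lemmas C.3 and C.5 give $\|Y_l\|\le C\sigma(C\delta_*)^{l-1}$.

To bound the mean of $Y_l(s)$ for $l\ge2$, replace each $\Delta_i$ by $\tilde K_i-K_i^{r(z)}$, where $z$ is the center of $s$. Each kernel changes by at most $C\varepsilon R_lc_i$. So $Y_l(s)$ changes in $L^2$ by at most $C\varepsilon\sigma(C\delta_*)^{l-2}$, where powers of $R_l=Q^l$ are absorbed in $C^l$. The modified variable is odd and invariant, and Lemma C.4 applies to it. Since $\sigma\le\delta_*$,
$$|\bar{\mathbb E}Y_l|\le C(C\delta_*)^{l-1}\varepsilon .$$

The variable $H_j(s_j)$ depends only on the points in the sets $V(s_{j-1})$ with $(s_j,s_{j-1})$ admissible. By Lemma C.1, it is independent of the product $\Delta_l(s_l,s_{l-1})\cdots\Delta_{j+1}(s_{j+1},s_j)$ along any admissible chain. Bound the first factor of this product in $L^2$ and the others pointwise. Then (9) gives, for $l\ge2$,
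$$|\bar{\mathbb E}Z_l|\le C\delta_l\max_{2\le j<l}\sup|\mathbb EH_j|+C(C\delta_*)^{l-1}\varepsilon, \tag{10}$$
$$\|Z_l\|\le C\delta_l\sum_{j=2}^{l-1}(C\delta_*)^{l-1-j}\|H_j\|+C\sigma(C\delta_*)^{l-1}. \tag{11}$$

**Mean.** The kernels $\Phi_{l,j}$ average over $\xi,\xi'$, and $\sum_l\delta_l\le\delta_*$ is small. Induction with (8), (10) and Lemmas C.2 and C.5 gives $|\mathbb EH_l|\le C\varepsilon$, and then
$$\mathbb EH_l=f_l+O(\delta_*\varepsilon). \tag{12}$$

**Variance.** Values of $Z_j$ at centers more than $20MR_j$ apart are independent. By (8) and Lemma C.2, the standard deviation satisfies
$$\operatorname{sd}H_l\le C\sum_{j<l}(R_j/R_l)^{d/2}\|Z_j\|. \tag{13}$$
Put $b_l=\varepsilon+\sigma R_l^{-d/2}$, and suppose that $\|H_j\|\le C_1b_j$ for $j<l$. By (11),
$$\|Z_j\|\le CC_1\delta_jb_j+C\sigma(C\delta_*)^{j-1}\qquad(j\le l).$$
Since $(R_j/R_l)^{d/2}b_j\le b_l$, (12) and (13) give $\|H_l\|\le(C+CC_1\delta_*)b_l$. The induction closes for large $C_1$.

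Substitute these bounds back into (11) and (13), and use $\sum_j(R_j/R_L)^{d/2}\delta_j\le C\delta_L$. This gives
$$\operatorname{sd}H_L+\|Z_L\|\le C\sigma R_L^{-d/2}+C\delta_L\varepsilon\le C\theta^c\varepsilon. \tag{14}$$
The last step is where $n\varepsilon^2\to\infty$ is needed:
$$k^{-1/2}R_L^{-d/2}=\varepsilon\,(n\varepsilon^2\rho^d)^{-1/2}\le C\varepsilon\theta^{1/4}.$$

### C.5 Calibration

For bounded $k$, the relative error in (12) does not vanish. We show that it amounts to a universal factor.

Let $m$ be the largest integer with $R_m^{2d+4}\le\rho^{-1/2}$. Then $2\le m<L-1$ for large $n$. If $k>R_m$, then $\delta_*\le C\theta^c$ and we take $\gamma=1$. Suppose now that $k\le R_m$.

For a bounded functional $G$ of a Poisson process on a bounded set, and $\lambda_t=\lambda_0+t(\lambda_1-\lambda_0)$, the perturbation formula [LP17, Ch. 19] states that
$$\frac d{dt}\mathbb E_{\lambda_t}G=\int(\lambda_1-\lambda_0)(o)\ \mathbb E_{\lambda_t}\big[G(\mathcal X\cup\{o\})-G(\mathcal X)\big]\,do .$$
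Apply it to $F_m(s)$, averaged over $\xi,\xi'$, with $\lambda_0\equiv\lambda(z)$ and $\lambda_1=\lambda$. The mean at $t=0$ is zero, as in Lemma C.4.

Let $\lambda_*=k/(\omega_d\mu^d)$. On $V(s)$,
$$\lambda(o)-\lambda(z)=-d\lambda_*\langle g,o-z\rangle+O(k\varepsilon\rho R_m).$$
The laws with intensities $\lambda_t$ and $\lambda_*$ on $V(s)$ differ by $O(k\rho R_m^d)$ in total variation. Since $|F_m|\le R_m$, we obtain
$$\bar{\mathbb E}F_m(s)=-d\lambda_*\Big\langle g,\int_{V(s)}(o-z)\,\bar{\mathbb E}_{\lambda_*}\big[F_m(\mathcal X\cup\{o\})-F_m(\mathcal X)\big]do\Big\rangle+O(\varepsilon\rho k^2R_m^{2d+2}).$$
The error is $O(\varepsilon\sqrt\rho)$. By invariance, the vector integral is $e$ times a function of $|e|$. So the main term is $\psi(|w|)\langle g,w\rangle$ with $w=e/R_m$. Here $\psi$ depends only on $(n,k,d)$, and $|\psi|\le CkR_m^{d+2}$ on $[\frac13,3]$.

The operator $\mathcal T$ maps this function to $\gamma f_g$ for a number $\gamma=\gamma(n,k,d)$. Since $K_{m+1}=K^1_{m+1}+O(\rho c_{m+1})$, we get $\mathbb EH_{m+1}=\gamma f_{m+1}+O(\varepsilon\sqrt\rho)$. Comparing with (12) for one fixed nonconstant density shows that $\gamma\in[\frac12,2]$.

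Finally,
$$H_L=\Phi_{L,m+1}H_{m+1}+\sum_{m<j<L}\Phi_{L,j}Z_j,$$
and (10) gives $\sum_{j>m}|\bar{\mathbb E}Z_j|\le C\theta^c\varepsilon$. With (14), in both cases,
$$\|F_L-\gamma f_L\|\le C\theta^c\varepsilon. \tag{15}$$

### C.6 Returning to the sample

Apply Proposition 4.3 with $R=CR_L$ on a $cR_L$-net of the points at distance at least $C'R_L$ from the boundary. Since $kR_L\ge n^c$, the failure probability is smaller than any power of $n$. Conditioning on $|\mathcal X|=n$ costs a factor $O(\sqrt n)$, so these events hold for the original sample. The local components coincide, and part (c) gives Theorem 4.1(a).

We also need a bound that holds up to the boundary. With high probability,
$$D(a,b)\le2R_L\quad\Longrightarrow\quad|a-b|\le CR_L. \tag{16}$$
Take a grid of large constant side. Call a cube that meets the domain *thin* if its threefold enlargement contains at most $k+1$ points. By convexity this has probability at most $e^{-C_2k}$, with $C_2$ as large as we wish. Counting lattice animals shows that, except with probability $n^{-\omega(1)}$, at most half of the cubes are thin in any connected set of at least $R_L$ cubes. Each edge lies in a neighbor ball, so it meets only $O(1)$ cubes that are not thin. A path of cost at most $2R_L$ has at most $8R_L$ edges, and (16) follows.

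By (16) and Chernoff's bound, every vertex has $O(n\rho^d)$ partners in $\mathcal P$. Interior vertices of $\mathcal C$ have at least $cn\rho^d$ partners, and other interior vertices have none. Thus $|\mathcal P|\asymp n^2\rho^d$. For $t\ge\rho$, the pairs with $X_a$ within $t$ of $\partial\Omega$ form a fraction $O(t)$ of $\mathcal P$.

Near a net point $x_0$, suppose $v(s)=(a,b)\in\mathcal P$. Then $F_L(s)=S_L(a,b)$. Since $\varphi=1$ on $[\frac34,\frac32]$, also $R_Lf_L(s)=h_b-h_a+O(\rho\theta^c)$. The set $V(s)$ has probability mass $O(\rho^d)$, so the Poisson and binomial processes on it differ by $O(\rho^d)$ in total variation. Hence (15) gives, for the original sample,
$$\mathbb E\min\{1,|F_L(s)/\gamma-f_L(s)|/\varepsilon\}\le C\theta^c .$$
Convert the sum over pairs into an integral over states by (6), where $n_L\le Ck$. Sum over the $O(\rho^{-d})$ net points, add the boundary pairs, and apply Markov's inequality. ∎

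## D Proof of Theorem 4.1

Part (a) was proved in C.6. For part (b) we use the original coordinates, and work on the events of C.6 and Proposition 4.4. Choose the exponent in $\tau$ so small that $\rho$ and all errors $\theta^c$ above are $O(\tau_1^{10d})$. Let $\mathcal C_t$ be the set of vertices of $\mathcal C$ at distance at least $t$ from $\partial\Omega$.

**Lemma D.1.** Let $t\in\{\tau,\tau_1\}$ and $0\le\beta\le C$, and suppose $|q_a-q_b|\le C\rho/t$ on $\mathcal P$. Then for $i,j\in\mathcal C_t$,
$$|q_i-q_j|\le\beta|X_i-X_j|+Ct+\frac{Ct^{-3d}}\rho\operatorname{avg}\,(|q_a-q_b|-\beta|X_a-X_b|)_+ .$$

*Proof.* Mark points $x_0=X_i,x_1,\dots,x_N$ along the segment towards $X_j$, with $|x_{m+1}-x_m|=\rho\,r(x_m)$ and $|x_N-X_j|\le C\rho$. Then $N\le C/\rho$. Choose $y$ uniformly in $B(0,t^2)$. Given $y$, choose $a_m$ independently and uniformly from $\mathcal C\cap B(x_m+y,\rho t)$.

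By convexity these balls are at distance at least $t/2$ from the boundary. By Proposition 4.3, each holds at least $cn(\rho t)^d$ vertices of $\mathcal C$, and $(a_m,a_{m+1})\in\mathcal P$. A given pair equals $(a_m,a_{m+1})$ with probability at most
$$C(\rho/t)^d\,\big(n\rho^dt^d\big)^{-2}\le Ct^{-3d}/|\mathcal P| .$$
The path $a_0,\dots,a_N$ has Euclidean length at most $|X_i-X_j|+Ct$. Its ends are joined to $i$ and $j$ by $O(t^2/\rho)$ pairs of $\mathcal P$, along which $q$ changes by $O(t)$. Sum the increments of $q$ and take expectations. ∎

**Density.** By (16), the true $h$ is feasible in Step 3. Put $q=\hat h-h$ and $o_{ab}=I_{ab}-(h_b-h_a)$. Optimality gives $\operatorname{avg}|o_{ab}-(q_b-q_a)|\le\operatorname{avg}|o_{ab}|$. Using $|x-y|\ge|x|+|y|-2\min\{|x|,|y|\}$ and Proposition 4.4,
$$\operatorname{avg}|q_b-q_a|\le2\operatorname{avg}\min\{|o_{ab}|,|q_b-q_a|\}\le C\rho\,\theta^c/\tau_1 .$$
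Lemma D.1 with $\beta=0$ shows that $\hat h-h$ is constant on $\mathcal C_{\tau_1}$ up to $O(\tau_1)$. This proves the density bound.

**Distances.** The set $\mathcal C_{\tau_1}$ contains most vertices, so the median normalization makes this constant bounded. By Proposition 4.3(b), there is $\beta\in[1/C,C]$ with
$$\ell_{ab}=\beta|X_a-X_b|+O(\rho\tau_1)$$
on all but a fraction $O(\tau_1)$ of $\mathcal P$.

Let $u$ be the direction of $X_i-X_j$. The function $q_a=\beta\langle u,X_a\rangle$ is feasible in Step 4, and its penalty is $O(\tau^{-4d}\tau_1)$. Hence $\hat d_{ij}\ge\beta|X_i-X_j|-C\tau$.

Conversely, take any feasible $q$ and put $P=\rho^{-1}\operatorname{avg}(|q_a-q_b|-\ell_{ab})_+$. By Lemma D.1 with $t=\tau$, its objective is at most
$$\beta|X_i-X_j|+C\tau+C\tau^{-3d}(P+\tau_1/\tau)-\tau^{-4d}P\le\beta|X_i-X_j|+C\tau .\qquad∎$$

## E Proof of Theorem 4.2

Identify the plane with $\mathbb C$, and let $f(z)=(z-a)/(1-az)$ with $0<a<\frac12$. The two densities are the uniform density on the unit disc and its image under $f$. Constants in this section depend on $k$ but not on $a$.

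**Lemma E.1.** For a sufficiently small fixed $a$ and large $n$, two uniform samples $X,X'$ can be coupled so that $|X_i-X_i'|\le n^{-1/2}$ for all $i$ and, with probability at least $\frac12$, the samples $X$ and $f(X')$ have the same graph.

*Proof.* Rescale the disc to radius $\sqrt n$. Then $|f'|\asymp1$ and $|f''|\le Ca/\sqrt n$.

Let $Y_i=X_i+\eta\xi_i$, where $\eta$ is a small constant. The $\xi_i$ are independent, with a density supported in the unit disc whose square root is Lipschitz on $\mathbb R^2$. Then $Y_i$ has density $m(y)/(\pi n)$, where $m(y)$ is the probability that $y-\eta\xi_i$ lies in the large disc. Given $Y$, the $X_i$ are independent, with laws $\nu_i$ supported in $B(Y_i,\eta)$. We give $X'$ the same conditional law.

*Clusters.* Let $r_i$ be the radius of $Y_i$ in the sample $Y$. With probability tending to one, $\max_ir_i\le\log n$, and we build the coupling on this event. Put
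$$J_i=\{j:|Y_j-Y_i|\le r_i+10\eta\}.$$
If $|Y_i-Y_j|\le n^{1/8}$, then both $|X_i-X_j|$ and $|f(X_i')-f(X_j')|/|f'(Y_i)|$ are within $3\eta$ of $|Y_i-Y_j|$. Otherwise both are at least $cn^{1/8}$. So in both samples the neighbors of $i$ lie in $J_i$.

If $|J_i|=k+1$, the two lists of $i$ agree. Call $i$ *critical* otherwise, and merge overlapping sets $J_i$ of critical vertices into clusters. Let $\ell_i$ be the diameter, in the sample $Y$, of the cluster containing $i$, or zero if there is none. We claim that for small $\eta$,
$$\mathbb E\big[(1+\ell_i)^4\mid Y_i\big]\le C. \tag{17}$$

To prove this, take a large constant $b$ and consider the sites $z\in b\mathbb Z^2$ within distance $b$ of the disc. Call $z$ *bad* if one of the following holds.

- The ball $B(z,3b)$ contains at most $k+1$ points of $Y$.
- The ball $B(z,20b)$ contains three distinct points with $\big||Y_u-Y_v|-|Y_u-Y_w|\big|\le10\eta$.

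If $j$ is critical, every point on a segment from $Y_j$ to a point of $J_j$ is within $20b$ of a bad site. This follows from the second condition if $r_j\le10b$, and from the first otherwise. So $\ell_i\ge CNb$ forces a chain of $N$ distinct bad sites that starts within $Cb$ of $Y_i$ and has steps of length at most $Cb$.

There are at most $C^N$ such chains. For large $N$, each contains $cN$ sites that are more than $40b$ from each other and from $Y_i$. These two constants do not depend on $b$ or $\eta$. In a Poisson process such sites are independent, and each is bad with arbitrarily small probability if we choose $b$ large and then $\eta$ small.

Only $N=O(\sqrt n)$ matters, so the balls involved have total mass below $\frac12$. On such a set, the binomial process has bounded density with respect to the Poisson process, by Stirling's formula. Thus $\ell_i$ has an exponential tail, which proves (17).

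*Coupling.* For each cluster, let $S$ be the first-order Taylor polynomial of $f$ at one of its points. It is a similarity. Put $T_i=S^{-1}\circ f$ for $i$ in the cluster, and $T_i=\mathrm{id}$ for $i$ in no cluster. If $X_i=T_i(X_i')$ for all $i$, then $X$ and $f(X')$ are similar on each cluster, and their graphs agree.

Near $Y_i$, the map $T_i$ is within $\delta_i=Ca(1+\ell_i)^2/\sqrt n$ of the identity in $C^1$ norm. Let $H_i$ be the Hellinger distance between $\nu_i$ and its image under $T_i$.

- If $B(Y_i,\eta)$ lies in the disc, the density of $\nu_i$ has a Lipschitz square root. Then $H_i^2\le C\delta_i^2$.
- Otherwise the density is $1/m(Y_i)$ times a Lipschitz function cut off at a circle. Bounding by total variation gives $H_i^2\le C\delta_i/m(Y_i)$.

The second case occurs for $Y_i$ in a region of area $O(\sqrt n)$. By (17),
$$\mathbb E\sum_iH_i^2\le Cn\cdot\frac{a^2}n+Cn\cdot\frac{\sqrt n}n\cdot\frac a{\sqrt n}\le Ca .$$
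Squared Hellinger distance is subadditive over products. So the conditional laws of $(X_i)_i$ and $(T_i(X_i'))_i$ have expected total variation distance at most $C\sqrt a$. Choose $a$ small and couple them optimally. ∎

Suppose now that an estimator succeeds under both densities. Run it on the coupled samples with the same internal randomness. With probability at least $\frac12-o(1)$, it gives one output that is correct for both samples on a common set of $n/3$ vertices.

The second density takes the value $1/(\pi|f'(x)|^2)$ at $f(x)$. So correct density ratios force $|f'(X_i')|$ to be constant up to $o(1)$ on that set. Correct distances force the same on at least $n/4$ vertices: fix one vertex of the set, and apply
$$|f(x)-f(y)|=|f'(x)|^{1/2}\,|f'(y)|^{1/2}\,|x-y|$$
to the vertices at distance at least $0.1$ from it.

But $|f'(X_i')|$ has a continuous distribution. By the Glivenko–Cantelli theorem, an interval of length $o(1)$ contains only $o(n)$ of these values, a contradiction. ∎
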